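# Higher-Order Diamond Sampling for Maximum All-pairs Dot-product (MAD) Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ and $B$ be nonnegative matrices with $N$ nonzeros in total. We look for the entries of $C=A^TB$ that exceed a threshold $\tau$. Diamond sampling finds them at a cost proportional to the weight of all three-paths, most of which may never close into diamonds. We bound the cost by $N$ and $S_p=\sum_{ij}(c_{ij}/\tau)^p$ alone.

For $p=2$, where $\tau^2S_2$ is the weight of the diamonds, our algorithm runs in time $\tilde O(N+S_2+N^{1/2}S_2^{2/3})$. This is $\tilde O((N+S_2)^{7/6})$, whereas the best known bounds from compressed matrix multiplication have exponent about $4/3$. For every fixed $p$ the time is $\tilde O((N+S_p)^{\gamma_p})$ with $\gamma_p=2-2/\sqrt p+O(1/p)$. Up to logarithmic factors, it never exceeds the bounds for diamond or wedge sampling. We prove that the whole trade-off is optimal among data-independent filter algorithms. We also obtain exponent $2-\Omega(1/\sqrt p)$ for signed inputs.

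## I. Introduction

Link prediction, recommendation and duplicate detection all ask for the few largest dot products between two collections of vectors. Ballard, Kolda, Pinar and Seshadhri [1] call this Maximum All-pairs Dot-product (MAD) search. With the vectors as columns of $A\in\mathbb R^{d\times m}$ and $B\in\mathbb R^{d\times n}$, the task is to locate the large entries of $C=A^TB$. We use the following form of the problem.

**Definition 1.** For nonnegative $A$ and $B$, a *$(\tau,\varepsilon)$-estimate* of $C$ is a matrix $X$, given as a list of nonzeros, such that
$$|x_{ij}-c_{ij}|\le\varepsilon\max\{c_{ij},\tau\}\qquad\text{for all } i,j.$$

A $(\tau,1/4)$-estimate ranks every entry above $\tau$ ahead of every entry below $\tau/4$. This separation is the conclusion of the main theorem of [1]. Write $N=\mathrm{nnz}(A)+\mathrm{nnz}(B)$ and $S_p=\sum_{ij}(|c_{ij}|/\tau)^p$. The larger $p$ is, the less $S_p$ charges for entries below the threshold.

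### A. Difficulties with earlier methods

For entries in $[0,K]$, Theorem 4 of [1] obtains the separation with probability $1-\delta$ from
$$12K\|W\|_1\log(2mn/\delta)/\tau^2$$
samples. Here $\|W\|_1=\sum_{ij}\|a_i\|_1c_{ij}$ is the weight of all three-paths. Although the counters estimate $c_{ij}^2$, the cost remains linear in the small entries. In fact, Lorenzen and Pham [3] observed, for a single query, that the wedge sampling of Cohen and Lewis [2] needs no more samples. Wedge sampling takes time $\tilde O(N+S_1)$, and it also drives the candidate generation in [4].

Bounds in terms of $S_2$ come from sketching. For constant $\varepsilon$, Pagh's algorithm [5] takes time $\tilde O(N+nS_2)$ on $n\times n$ matrices. Bringmann, Fischer and Nakos [6] reduce the problem to exact sparse multiplication. Using [7], they get $\tilde O((N+S_2)^{1.346})$, and almost linear time when $S_2\ge N^{1.762}$. The exponent of exact sparse multiplication has since been brought just below $4/3$ [8]. These sketching methods allow signs and count each large entry only once, so they solve a more general problem.

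Hashing methods [9], [10] and outlier-correlation algorithms [13], [14] exploit higher powers of the dot products. However, their bounds depend on the ratio of the vector sizes to $\tau$, which in MAD search can be a power of $N$.

### B. The sampling approach

A *$q$-diamond* consists of $q$ distinct wedges with the same endpoints. We sample rows and enumerate the surviving $q$-diamonds by matching sets of rows. The ingredients are known. Matching sampled tuples is the idea behind Chosen Path hashing [9]. Its depth is chosen adaptively in [10], following [11]. Deng, Tao and Li [12] combine subset enumeration with a split by set size.

What is new is a proof that some order $q$ is always cheap, however large the vectors are compared with $\tau$. Raising $q$ is costly when the columns are long. But then there are few columns, so a bound on $S_p$ controls the lower moments as well.

### C. Our contributions

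**Faster search.** Theorem 5 computes a $(\tau,\varepsilon)$-estimate for arbitrary nonnegative weights, without fast matrix multiplication. Neither $K$ nor the vector norms appear in the bound. The table lists worst-case exponents of $N+S_p$; its first row is justified at the end of Section V.

| $p$ | 1 | 2 | 3 | 4 | 5 | large |
|---|---|---|---|---|---|---|
| wedge or diamond sampling, at least | $1$ | $5/4$ | $7/5$ | $3/2$ | $11/7$ | $2-3/(p+2)$ |
| this paper | $1$ | $7/6$ | $5/4$ | $13/10$ | $4/3$ | $2-2/\sqrt p+O(1/p)$ |

A single run meets these bounds for all $p$ up to any fixed constant. For $p=2$, the time is $\tilde O(N+S_2)$ whenever $S_2\le N^{3/4}$ or $S_2\ge N^{3/2}$.

**Matching lower bound.** Theorem 7 shows that no data-independent filter algorithm improves any superlinear term of our trade-off. It does not cover algebraic or data-dependent algorithms.

**Signed inputs.** Theorem 8 gives exponent $2-1/(3\sqrt p)$ for real matrices and $p\ge100$. A direct use of [6] gives $2-2/p+o(1)$.

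All results are asymptotic, and we report no experiments.

## II. Preliminaries and notation

We discard zero rows and columns, so that $d,m,n\le N$. Arithmetic, including rounding a logarithm, has unit cost. Fix an integer $P\ge1$. The notation $\tilde O$ hides constants depending on $P$ and factors $(\varepsilon^{-1}\log(N/\delta))^{O(P)}$.

A *wedge* is a triple $(i,k,j)$ with nonzero *weight* $a_{ki}b_{kj}$. Gustavson's algorithm [17] produces $C$ column by column in linear working storage. Its time is linear in $N$ plus the number of wedges. A graph with $E$ edges has $O(E^{3/2})$ triangles, so
$$\text{any } h \text{ pairs } (i,j) \text{ are the endpoints of } O((N+h)^{3/2}) \text{ wedges in total.}\tag{1}$$

With $u_{ij}=c_{ij}/\tau$, we use two variants of $S_p$ that charge less for large entries:
$$H_p=\sum_{ij}\min\{u_{ij},u_{ij}^p\},\qquad \bar H_p=\sum_{ij}\min\{1,u_{ij}^p\}.$$
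Thus $\bar H_p\le H_p\le\min\{S_1,S_p\}$.

For $S>0$ and integers $2\le r\le p$, put
$$\theta_r=\Big(\frac{N^{2-1/r}}{S}\Big)^{1/(p+1)},\qquad \phi_r=S\,\theta_r^{\,p+1-r}=\frac{N^{2-1/r}}{\theta_r^{\,r}}.\tag{2}$$
Our trade-off is
$$\Phi_p(N,S)=N+S+\sum_{r=2}^p\phi_r=N+S+\sum_{r=2}^p\big(N^{2-1/r}\big)^{1-\frac r{p+1}}S^{\frac r{p+1}}.$$
In particular, $\Phi_1=N+S$ and $\Phi_2=N+S+N^{1/2}S^{2/3}$. Also $\Phi_p(M,M)=\Theta(M^{\gamma_p})$, where
$$\gamma_p=1+\max_{r\in[p]}\Big(1-\frac1r\Big)\Big(1-\frac r{p+1}\Big)=2-\frac2{\sqrt p}+O\Big(\frac1p\Big).$$

## III. Higher-order diamond sampling

We treat binary matrices first and then reduce the weighted case to them. Throughout, $\eta=\varepsilon/6$.

### A. Binary inputs

**Algorithm 1.** Given binary $A,B$ and $\tau\ge1$. Let $L=2P+\lceil3\eta^{-2}\ln(2N^2/\delta)\rceil$.

1. If $\tau\le L$, compute $C$ by Gustavson's algorithm and return it.
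2. Delete the columns with fewer than $\tau$ ones. For $R=1,2,4,\dots$, *class $R$* of a matrix consists of its columns whose number of ones lies in $[R\tau,2R\tau)$. A *block* $(I,J)$ is a nonempty class $I$ of $A$ together with a nonempty class $J$ of $B$.
3. Keep each row independently with probability $\pi=L/\tau$. Let $z_{ij}$ denote the number of kept rows $k$ with $a_{ki}=b_{kj}=1$.
4. On each block, run $\mathrm{Search}(1),\dots,\mathrm{Search}(P)$ in lockstep until one finishes.
5. Return $Y$, where $y_{ij}=z_{ij}/\pi$ for the recorded pairs and $y_{ij}=0$ otherwise.

For a set $Q$ of kept rows, let $I_Q\subseteq I$ and $J_Q\subseteq J$ be the columns that have a one in every row of $Q$.

**Search$(q)$.** For each set $Q$ of $q-1$ kept rows with $I_Q$ and $J_Q$ nonempty:

1. Apply Gustavson's algorithm to the columns $I_Q$ and $J_Q$, using only the kept rows outside $Q$.
2. Each nonzero entry of this product equals $z_{ij}-(q-1)$. If $z_{ij}\ge L/2$, record $(i,j,z_{ij})$ in a dictionary.

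Since $L/2\ge q$, every search records exactly the pairs of the block with $z_{ij}\ge L/2$. The output therefore does not depend on which search finishes first.

### B. General nonnegative inputs

Scale $B$ so that $\tau=1$, and let $\beta=1+\eta$. The *level* of a nonzero entry $a$ is $\lfloor\log_\beta a\rfloor$. The level of a wedge is the sum of the levels of its two entries. A wedge of level $s$ thus has weight in $[\beta^s,\beta^{s+2})$.

For each integer $s$, define binary matrices $A_s$ and $B_s$ with rows indexed by pairs $(k,l)$:

- Column $i$ of $A_s$ has a one in row $(k,l)$ if $a_{ki}$ has level $l$.
- Column $j$ of $B_s$ has a one in row $(k,l)$ if $b_{kj}$ has level $s-l$.

These two matrices have $N$ ones in total. Their product $C_s=A_s^TB_s$ counts the wedges of level $s$, so $\beta^sC_s\le C$ entrywise.

**Algorithm 2.** Let $\mathcal S=\{s<0:\beta^{s+2}>\eta/d\}$ and $\kappa=|\mathcal S|=O(\eta^{-1}\log(d/\eta))$.

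1. List the wedges of level at least $0$ and add their exact weights into $X$, which is initially zero.
2. For each $s\in\mathcal S$, run Algorithm 1 on $A_s,B_s$ with threshold $\tau_s=\max\{1,\eta\beta^{-s}/\kappa\}$ and error probability $\delta/\kappa$. Add $\beta^s$ times its output to $X$.

For step 1, sort each row of $B$ in decreasing order. For each nonzero $a_{ki}$, scan row $k$ of $B$ until the wedge level becomes negative. This costs $\tilde O(N)$, plus $\tilde O(1)$ per listed wedge.

### C. Complexity and space

$\mathrm{Search}(q)$ generates the sets $Q$ depth first, adding rows in increasing order. At a node $Q$ with $|Q|<q-1$, it sorts the kept ones of $I_Q$ and $J_Q$ by row. This yields the column lists of all nonempty children.

A column with $v$ kept ones appears in at most $(1+v)^{q-1}$ nodes and costs $\tilde O(1+v)$ in each. A pair $(i,j)$ accounts for $\binom{z_{ij}}{q-1}(z_{ij}-q+1)=q\binom{z_{ij}}q$ wedges. Hence the time is
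$$\tilde O\Big(\sum_{\text{columns of the block}}(1+v)^q+\sum_{I\times J}\binom{z_{ij}}q\Big).\tag{3}$$
Apart from the dictionary, only the lists along one branch are held in memory, and they take $O(qN)$ storage. There are $O(\log^2N)$ blocks, and forming them takes time $\tilde O(N)$.

## IV. Analysis of higher-order diamond sampling

We bound the expected time of Algorithm 1, then its error, and then pass to general weights. In Lemmas 1–4 the inputs are binary.

### A. Expectation

Fix a block whose two classes are $R$ and $\rho$, where $R\ge\rho\ge1$. Let $Z_q^-$ be the sum of $(c_{ij}/\tau)^q$ over the pairs of the block with $c_{ij}\le\tau$. Let $Z_q^+$ be the same sum over its remaining pairs.

**Lemma 1.** *The expected time of $\mathrm{Search}(q)$ is $\tilde O\big(\frac N\tau R^{q-1}+Z_q^-+Z_q^+\big)$.*

*Proof.* A class $R'$ has at most $N/(R'\tau)$ columns. For each of them, $v$ is binomial with mean at most $2R'L$, so $\mathbb E(1+v)^q=O((R'L)^q)$. Also
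$$\mathbb E\binom{z_{ij}}q=\binom{c_{ij}}q\pi^q\le L^q(c_{ij}/\tau)^q.$$
Substitute both bounds into (3). ∎

The next lemma finds a cheap order. It uses $N$ only as an upper bound on the number of ones, so $N$ may be replaced by any larger number.

**Lemma 2.** *Let $S>0$ satisfy $S\ge Z_p^-$. There is a $q\in[p]$ such that*
$$\frac N\tau R^{q-1}+Z_q^-\le2\Phi_p(N,S),$$
*and either $q=1$ or $\rho^2\le N^{1/q}/\theta_q$.*

*Proof.* Let $1\le q\le p$. A nonzero $c_{ij}/\tau$ is at least $1/\tau$, so $Z_q^-\le S\tau^{p-q}$. Hölder's inequality gives $Z_q^-\le(|I||J|)^{1-q/p}S^{q/p}$. Together these say
$$Z_q^-\le S\theta^{p-q},\qquad\text{where }\theta=\min\{\tau,(|I||J|/S)^{1/p}\}.$$
Since $|I||J|\le N^2/(\tau^2R\rho)$ and $\theta\le\tau$, we also have
$$R\rho\le\frac{N^2}{S\theta^{p+2}}.\tag{4}$$

Choose the least $q\in[p]$ with $S\theta^{p-q}\le\Phi_p(N,S)$. Such a $q$ exists because $q=p$ qualifies. This bounds $Z_q^-$. If $q=1$, the other term is $N/\tau\le N$, and we are done.

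If $q\ge2$, minimality gives $S\theta^{p+1-q}>\phi_q=S\theta_q^{\,p+1-q}$. Hence $\tau\ge\theta>\theta_q$. By (4) and (2),
$$R\rho\le\frac{N^2}{S\theta_q^{\,p+2}}=\frac{N^{1/q}}{\theta_q}.$$
This bounds both $\rho^2$ and $R$. Therefore
$$\frac N\tau R^{q-1}\le\frac N{\theta_q}\Big(\frac{N^{1/q}}{\theta_q}\Big)^{q-1}=\phi_q.\qquad∎$$

**Lemma 3.** *For every $p\in[P]$, the expected time of Algorithm 1 satisfies each of the bounds*

- (a) $\tilde O(\Phi_p(N,S_p))$,
- (b) $\tilde O((N+H_p)^{\gamma_p})$,
- (c) $\tilde O((N+\bar H_p)^{\max\{\gamma_p,\,3/2\}})$.

*Its expected storage is $\tilde O(N+\bar H_p)$.*

*Proof.* Suppose first that $\tau\le L$. The pairs with $c_{ij}\le\tau$ have at most $L^p\bar H_p$ wedges, because $c_{ij}\le c_{ij}^p$. The other pairs have at most $LH_p$ wedges, and also $O((N+\bar H_p)^{3/2})$ by (1). Moreover $\mathrm{nnz}(C)\le L^p\bar H_p$. All claims follow in this case.

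Now let $\tau>L$. Running in lockstep costs at most $P$ times as much as any one search, so it suffices to find one good order per block. Lemmas 1 and 2 account for everything except $Z_q^+$.

(a) If $S_p=0$, take $q=1$. Otherwise apply Lemma 2 with $S=S_p$. Since $q\le p$, we have $Z_q^+\le S_p$.

(b) Apply Lemma 2 with both $N$ and $S$ replaced by $M=N+H_p$. Every $c_{ij}$ in the block is below $2\rho\tau$, so $Z_q^+\le(2\rho)^{q-1}M$. This settles $q=1$.

For $q\ge2$, we have $\theta_q^{\,p+1}=M^{(q-1)/q}\ge1$. As $q\le p$,
$$\rho^{2(q-1)}\le\frac{M^{(q-1)/q}}{\theta_q^{\,q-1}}=\theta_q^{\,p+2-q}\le\theta_q^{\,2(p+1-q)}.$$
Thus $Z_q^+=O(M\theta_q^{\,p+1-q})=O(M^{\gamma_p})$.

(c) Do the same with $M=N+\bar H_p$. At most $M$ pairs exceed $\tau$. If $q=1$, then $Z_1^+=O(M^{3/2})$ by (1). If $q\ge2$, then $\rho^2\le M^{1/q}$, so $Z_q^+\le(2\rho)^qM=O(M^{3/2})$.

For the storage, a recorded pair has $z_{ij}\ge p$. This has probability at most $\min\{1,\mathbb E\binom{z_{ij}}p\}\le L^p\min\{1,u_{ij}^p\}$. So the dictionaries have expected size $\tilde O(\bar H_p)$. ∎

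### B. Concentration bounds

**Lemma 4.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies $|y_{ij}-c_{ij}|\le\eta c_{ij}+2\tau$ for all $i,j$. If $\tau=1$, the output is exact.*

*Proof.* The output is exact when $\tau\le L$, so let $\tau>L$. A pair with a deleted column has $c_{ij}<\tau$ and $y_{ij}=0$. For any other pair, $z_{ij}$ is binomial with mean $\pi c_{ij}$.

If $c_{ij}\ge\tau$, this mean is at least $L$. The Chernoff bound gives $|z_{ij}-\pi c_{ij}|\le\eta\pi c_{ij}$, except with probability $2e^{-\eta^2L/3}$. In that event $z_{ij}\ge L/2$, so the pair is recorded.

If $c_{ij}<\tau$, then $z_{ij}\le2L$, except with probability $e^{-L/3}$. In that event both $y_{ij}$ and $c_{ij}$ lie in $[0,2\tau]$.

There are at most $N^2$ pairs, so the total failure probability is at most $\delta$. ∎

We can now prove the main result.

**Theorem 5.** *Let $A$ and $B$ be nonnegative, $\tau>0$ and $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 2 returns a $(\tau,\varepsilon)$-estimate of $A^TB$. For every $p\in[P]$, its expected time is*
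$$\tilde O\Big(\min\Big\{\Phi_p(N,S_p),\ (N+H_p)^{\gamma_p},\ (N+\bar H_p)^{\max\{\gamma_p,\,3/2\}}\Big\}\Big),$$
*and its expected storage is $\tilde O(N+\bar H_p)$.*

*Proof.* Recall that $\tau=1$ after scaling. With probability at least $1-\delta$, Lemma 4 holds for all $\kappa$ calls. The error in $x_{ij}$ then has three sources.

- The ignored wedges weigh at most $\eta/d$ each, hence at most $\eta$ together.
- Replacing the weight of each level-$s$ wedge by $\beta^s$ loses at most $(1-\beta^{-2})c_{ij}\le2\eta c_{ij}$.
- A call with $\tau_s=1$ is exact. Any other call contributes error at most $\eta\beta^s(C_s)_{ij}+2\eta/\kappa$. These errors sum to at most $\eta c_{ij}+2\eta$.

The total is at most $3\eta c_{ij}+3\eta\le\varepsilon\max\{c_{ij},1\}$.

Each wedge listed in step 1 has weight at least $1$. Its endpoints therefore satisfy $c_{ij}\ge1$, and they have at most $c_{ij}$ such wedges. So step 1 touches at most $\bar H_p$ pairs. The number of wedges it lists is at most $H_p$, and also $O((N+\bar H_p)^{3/2})$ by (1).

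In step 2, we have $C_s/\tau_s\le(\kappa/\eta)C$ entrywise. The values of $S_p$, $H_p$ and $\bar H_p$ for each binary instance are thus at most $(\kappa/\eta)^p=\tilde O(1)$ times the original values. Applying Lemma 3 to the $\kappa=\tilde O(1)$ calls gives the stated time and storage. ∎

**Comparison with diamond sampling.** A column with $K\|a_i\|_1\le\tau$ has no dot product above $\tau$, so we may delete it and report zeros. On the remaining columns,
$$S_1\le\sum_{ij}\frac{K\|a_i\|_1}{\tau}\cdot\frac{c_{ij}}\tau\le\frac{K\|W\|_1}{\tau^2}.$$
The case $p=1$, $\varepsilon=1/4$ therefore gives the separation of [1, Theorem 4] within the time of diamond sampling, up to logarithmic factors. The same run also obeys the bounds for $p\ge2$. For $p\ge11$ we have $\gamma_p\ge3/2$, so the exponent $\gamma_p$ holds even when each large entry is counted only once.

**Top-$t$ search.** Let $\tau_t>0$ be the unknown $t$-th largest entry. Start from $\tau=\sum_{ij}c_{ij}$, which the row sums of $A$ and $B$ give in linear time. Halve $\tau$ until $t$ estimates reach $2\tau$, using error probability $\delta/(2\ell^2)$ in round $\ell$.

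Suppose all rounds succeed. An estimate of at least $2\tau$ certifies $c_{ij}\ge\tau$, and $t$ such estimates exist once $\tau\le\tau_t/4$. So the last round has $\tau_t/8<\tau\le\tau_t$. Its $t$ largest estimates belong to entries of value at least $\frac{1-\varepsilon}{1+\varepsilon}\tau_t$. There are $O(\log(N+H_p))$ rounds, and each obeys Theorem 5, with all parameters evaluated at $\tau_t$.

## V. Optimality among filter algorithms

A *filter* is a triple $(F,G,\alpha)$ with $F,G\subseteq\{0,1\}^d$ and $\alpha\in[0,1]$. Its bucket receives the columns of $A$ that lie in $F$ and the columns of $B$ that lie in $G$. Each pair $(i,j)$ in the bucket is then *examined* with probability $\alpha$.

A *filter algorithm* chooses any number of filters, possibly at random. It knows the input distribution but not the input. Its cost is the number of bucket memberships plus the number of examinations. Wedge sampling at a fixed rate is of this type, with one filter per row. On a block, our sampling of order $q$ corresponds to one filter per set of $q$ kept rows.

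This is an all-pairs version of the list-of-points model [15]. Ahle and Knudsen [16] prove lower bounds for sets in that model when unrelated sets share $\omega(\log n)$ elements. We need the case where they share one element on average.

### A. The hard distribution

Let $T,R\ge2$ be integers and let $D=RT$. The rows are the pairs (position, symbol) in $[D]\times[T]$.

- Each column of $A$ is a uniformly random *string* in $[T]^D$, encoded with $D$ ones.
- Each column of $B$ is a uniformly random *pattern*: $T$ distinct positions, each with a symbol.

The columns are independent, except that for one uniformly random *planted* pair the pattern copies its symbols from the string. The planted entry of $C$ equals $T$. In every other pair the string and pattern are independent and uniform, so the entry is $\mathrm{Binomial}(T,1/T)$.

Let $F$ be a set of strings and $G$ a set of patterns, with uniform measures $\mu_F$ and $\mu_G$. Let $\nu$ be the probability that the planted pair lies in $F\times G$. The use of entropy in the next proof follows the proof of Chang's inequality in [18].

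**Lemma 6.** *For each $\zeta\in(0,1)$ there is a constant $\Gamma$ such that the following holds. Let $N\ge2$, $\mu_F>0$ and $\Lambda=\ln(N^3/\mu_F)$. Then for every integer $h\ge1$,*
$$\frac\nu{\mu_F}\le N^\zeta e^{\Gamma\Lambda/R}\,T^{h-1}\mu_G+\frac{(2\Lambda/R)^h}{h!}+\frac2{N^3}.$$

*Proof.* Draw a string uniformly from $F$ and reveal $T$ distinct random positions, one at a time. The resulting pattern lies in $G$ with probability $\nu/\mu_F$.

Among the strings consistent with the first $\ell$ revealed symbols, let $w_\ell$ be the fraction that lie in $F$. Put $\xi_\ell=w_\ell/w_{\ell-1}$. Given the past, $\xi_\ell$ is a function $\xi$ of the next position and symbol. By Bayes' rule, $\xi$ is their density relative to a uniformly random unrevealed position and uniformly random symbol. Writing $\mathbb E_0$ for this uniform average, we have $\mathbb E_0\xi=1$ and $\xi\le T$.

The final pattern has density $w_T/\mu_F=\prod_\ell\xi_\ell$ relative to a uniform pattern. Hence, for any $V>0$,
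$$\nu/\mu_F\le V\mu_G+\Pr\Big[\prod_\ell\xi_\ell>V\Big].\tag{5}$$

*Live steps.* Call step $\ell$ *live* if $w_0,\dots,w_{\ell-1}\ge e^{-\Lambda}$. The conditional expectation of $1/\xi_\ell$ is at most $1$, so $1/w_\ell$ is a nonnegative supermartingale. It starts at $e^\Lambda/N^3$. By the maximal inequality, all steps are live except with probability $N^{-3}$.

Before a live step, at least $D/2$ positions are unrevealed. On these positions the string is uniform over a set of density at least $e^{-\Lambda}$. By subadditivity of entropy, the relative entropies of its individual symbols from the uniform distribution sum to at most $\Lambda$. With $\psi(u)=u\ln u-u+1\ge0$, this gives
$$\mathbb E_0\,\psi(\xi)\le2\Lambda/D.\tag{6}$$

*Big steps.* Call a live step *big* if $\xi_\ell>e^2$. Since $\psi(u)\ge u$ for $u\ge e^2$, (6) shows that each step is big with conditional probability at most $2\Lambda/D$. So the probability of $h$ or more big steps is at most
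$$\binom Th(2\Lambda/D)^h\le(2\Lambda/R)^h/h!.$$

*The other steps.* Let $\xi'_\ell=\xi_\ell$ on live steps that are not big, and $\xi'_\ell=1$ otherwise. Put $\lambda=3/\zeta$. As $\psi''\ge e^{-2}$ on $(0,e^2]$, Taylor's theorem at $1$ gives a constant $\Gamma$ such that
$$u^{\lambda+1}\le1+(\lambda+1)(u-1)+\Gamma\psi(u)\qquad\text{for }0\le u\le e^2.$$
For $u>e^2$, the right side is at least $u$. Apply $\mathbb E_0$ and use (6). The conditional expectation of $(\xi'_\ell)^\lambda$ is then at most $1+2\Gamma\Lambda/D$, so
$$\mathbb E\prod_\ell(\xi'_\ell)^\lambda\le e^{2\Gamma\Lambda/R}.$$
By Markov's inequality and $\lambda\ge2$, we have $\prod_\ell\xi'_\ell\le N^\zeta e^{\Gamma\Lambda/R}$ except with probability $N^{-3}$.

Outside the three exceptional events, $\prod_\ell\xi_\ell\le N^\zeta e^{\Gamma\Lambda/R}T^{h-1}$. Use this value as $V$ in (5). ∎

### B. The lower bound

**Theorem 7.** *Fix $\sigma\ge0$ and integers $2\le r\le p$, and let $S=N^\sigma$. Suppose that $\phi_r$ is a higher power of $N$ than both $N$ and $S$. Then there are a threshold $\tau$ and a distribution on binary inputs with $O(N)$ nonzeros such that:*

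1. *$\mathbb E[S_p^2]=O(S^2)$, and a planted entry of $C$ equals $2\tau$;*
2. *every filter algorithm that examines the planted pair with probability at least $1/2$ has expected cost at least $\phi_rN^{-o(1)}$.*

*Proof.* Use the hard distribution with $\tau=T/2$ and
$$T=\lceil\theta_r\rceil,\qquad R=\lceil N^{1/r}/\theta_r\rceil,\qquad m=\lceil N^{1-1/r}\rceil,\qquad n=\lceil N/\theta_r\rceil.$$
By (2), $\phi_r=S\theta_r^{\,p+1-r}=N^{1-1/r}(N^{1/r}/\theta_r)^r$. The hypothesis thus makes both $T$ and $R$ grow as positive powers of $N$. There are $mD+nT=O(N)$ nonzeros, and
$$mn/T^p=\Theta(S),\qquad mR^r=\Theta(\phi_r),\qquad mn/T^{r-1}=\Theta(\phi_r),\qquad\phi_r\le N^2.\tag{7}$$
Each fixed moment of $\mathrm{Binomial}(T,1/T)$ is $O(1)$. Minkowski's inequality gives $(\mathbb ES_p^2)^{1/2}\le2^p+O(mn/T^p)=O(S)$. This proves the first claim.

Fix $\zeta\in(0,1)$ and let $N$ be large. A filter $(F,G,\alpha)$ examines the planted pair with probability $\alpha\nu$. Its expected cost is at least
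$$\mathcal C=m\mu_F+n\mu_G+\alpha(mn-1)\mu_F\mu_G.$$
We show that $\alpha\nu=O(N^\zeta\mathcal C/\phi_r)$, uniformly over all filters. If $\nu\le N^{-2}\max\{\mu_F,\mu_G\}$, this follows from $\phi_r\le N^2$.

Otherwise $\nu/\mu_F>N^{-2}$ and $\mu_G<N^2\nu\le N^2\mu_F=N^5e^{-\Lambda}$. Apply Lemma 6 with $h=\lceil4e\Lambda/R+3\log_2N\rceil$. Its middle term is at most $(2e\Lambda/(Rh))^h\le2^{-h}\le N^{-3}$. Therefore
$$\tfrac12N^{-2}\le N^6e^{-\Lambda}e^{\Gamma\Lambda/R}\,T^{4e\Lambda/R+3\log_2N}.$$
Since $(\Gamma+4e\ln T)/R\to0$, taking logarithms yields $\Lambda=O(\log^2N)$.

Now apply Lemma 6 again, with $h=r$. Since $R^r=O(N)$, we obtain
$$\nu=O\big(N^\zeta(T^{r-1}\mu_F\mu_G+R^{-r}\mu_F)\big).$$
By (7), this gives $\alpha\nu=O(N^\zeta\mathcal C/\phi_r)$.

Sum over the filters and average over their random choice. A success probability of $1/2$ requires expected cost $\Omega(\phi_rN^{-\zeta})$, and $\zeta$ was arbitrary. ∎

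Taking $\sigma=1$ shows that, for $p\ge2$, no filter algorithm has expected cost $O((N+S_p)^\gamma)$ with $\gamma<\gamma_p$.

The same construction gives the first row of the table in Section I. Take $R=2$, $T=N^{1/(p+2)}$ and $m=n=N/T$, up to rounding. Then $\mathbb ES_p=O(N)$. Given $A$, the sums of the unplanted columns of $C$ are independent, with mean $m$ and range $[0,mT]$. So there are $\Theta(mn)$ wedges with high probability. All columns of $A$ have the same size, so both wedge and diamond sampling draw the planted endpoints with probability $\Theta(T/(mn))$ per sample. They therefore need $\Omega(N^{2-3/(p+2)})$ samples.

## VI. Signed inputs

With signs, wedges can cancel, and $S_p$ no longer controls their number. We instead combine the split by column length with the tensor powering used by Valiant [13].

We rely on Corollary 5 of [6]. Suppose two matrices have at most $N'$ nonzeros and $k\ge(N')^{1.762}$. Then for any fixed $\zeta>0$, their product $C'$ can be estimated to entrywise error $\|C'\|_F/\sqrt k$ in time $O(k^{1+\zeta})$, with high probability.

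**Theorem 8.** *Fix $p\ge100$ and $\varepsilon\in(0,1)$. Given real matrices $A,B$, a threshold $\tau$ and a bound $M\ge N+S_p$, all $|c_{ij}|$ can be estimated to within $\varepsilon\tau$ in time $O(M^{2-1/(3\sqrt p)})$, with high probability.*

*Proof.* Scale so that $\tau=1$. Let $q=\lceil\sqrt p/5\rceil\le0.3\sqrt p$ and $\Delta=M^{1/(10q)}$. At most $N/\Delta$ columns have more than $\Delta$ nonzeros. Compute all their dot products exactly, in time $O(N^2/\Delta)=O(M^{2-1/(3\sqrt p)})$.

Replace every other column by its $q$-th tensor power, keeping only the nonzero rows. The new matrices have at most $N\Delta^{q-1}\le M^{1.1}$ nonzeros, and their product $C'$ has entries $c_{ij}^q$. By Hölder's inequality,
$$\|C'\|_F^2\le(mn)^{1-2q/p}S_p^{2q/p}\le M^{2-2q/p}.$$

Apply the cited result with $k=\lceil\varepsilon^{-2q}M^{2-2q/p}+M^{1.94}\rceil$. This is allowed because $1.1\cdot1.762<1.94$. We obtain estimates $y_{ij}$ within $\varepsilon^q$ of $c_{ij}^q$, so $|y_{ij}|^{1/q}$ is within $\varepsilon$ of $|c_{ij}|$. Both $2-2q/p$ and $1.94$ are strictly below $2-1/(3\sqrt p)$, so a small enough $\zeta$ gives the stated time. ∎
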